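# Fractional Gates (FG): Passing the Factor-of-Four Limit of Surrogate Model Attacks on ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL), a client reveals its weights only before and after many local steps. The Surrogate Model Extension (SME) of Zhu, Yao and Blaschko attacks such an update by treating it as one gradient, taken at a model between the two endpoints. We ask how much a surrogate model can gain over the initial model, as measured by the attack objective at the true data. For smooth losses, the gain is typically unbounded as the update gets short. We prove that for wide ReLU networks of any depth, trained for many epochs with a short total update, it is at most four. An equal mixture of $k$ surrogates gains at most $4k^2$. Both constants are sharp, and both bounds allow surrogates off the segment between the endpoints. The error comes from units that are active for only part of the local training. Assigning these units fractional derivatives, given in closed form, removes the leading error at the cost of a constant number of passes through the network.

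## 1. Introduction

Federated Learning keeps training data on the clients and exchanges weights instead (McMahan et al., 2017). Gradient inversion shows that this exchange can expose the data: an adversary adjusts dummy inputs until their gradient matches the observed one (Zhu et al., 2019; Geiping et al., 2020). When a client takes many local steps, the observed update is a sum of gradients at hidden models. Even the true data then fail to match it. This mismatch is the *intrinsic error* of the attack.

Zhu, Yao and Blaschko (2023) reduce this error by evaluating the gradient at a surrogate model on the segment between the two observed models. Their tables contain a pattern that they do not discuss. Over the 18 settings reported for their two CNNs and their ReLU perceptron at initialization, the surrogate lowers the matching loss by a factor between 2.1 and 6.2, with median 4.0. On a tanh network, it lowers the loss from 0.015 to 0.000. They also ask whether other sets of surrogate models would be effective.

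In this work, we show that four is a limit imposed by the ReLU. A gradient records each unit as on or off. A weight update records the fraction of time for which the unit was on. For a unit that switches, this fraction is typically uniform on $[0,1]$. Replacing it by its initial value has mean squared error $1/3$. Rounding it to the nearer of 0 and 1, which is the best that a nearby model can do, has error $1/12$. The difficulty is to prove that this picture survives in a deep network, where switching units affect each other and can get stuck at zero.

**Contributions.** (i) We determine the leading term of the intrinsic error for wide ReLU networks of any depth under mini-batch training. (ii) We prove the sharp limits $4$ and $4k^2$. (iii) For one hidden layer and one output, we show that no surrogate in the whole weight space improves the order of the error, even with arbitrary dummy data. (iv) We give a matching rule whose error is of lower order than that of any fixed number of nearby surrogates.

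**Organization.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 compares them with published measurements, and Section 6 concludes. The proofs are in Appendix A.

## 2. Related Works

Dimitrov et al. (2022) invert weight updates by simulating every local step. SME avoids this cost. Xia et al. (2025) extend it by averaging gradients at two states that may leave the segment, and Ghosh and Bhattacharya (2026) propose a path integral surrogate. The error bounds of Zhu et al. (2023) and Xia et al. are upper bounds that assume a Lipschitz gradient. Xia et al. note that this assumption may fail at ReLU boundaries. We know of no earlier lower bound for these attacks on ReLU networks. Wang et al. (2023) prove recovery guarantees for a single gradient.

Several ingredients come from elsewhere. Balduzzi et al. (2017) observed that gradients of shallow ReLU networks vary like Brownian motion with the input. The link between Brownian quadrature and discrepancy, which reappears in Proposition 4.1(b), is due to Woźniakowski (1991). Counting switched units and bounding their effect through sparse vectors follows Allen-Zhu et al. (2019). Sliding along a discontinuity is classical (Filippov, 1988). Our secant gate is the rescale rule of DeepLIFT (Shrikumar et al., 2017), applied between two models instead of two inputs. Ancona et al. (2018) relate that rule to path integrals.

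## 3. Preliminaries

### 3.1 Weight Updates and the Intrinsic Error

A client holds $(x_i,y_i)_{i=1}^N$. Write $\ell=\sum_i\ell_i$, where $\ell_i(w)=\frac1N\operatorname{loss}(f(w,x_i),y_i)$. The client runs $E$ epochs with learning rate $\eta$. Each epoch splits the data, in any order, into batches $\mathcal B_t$ of a size $B$ dividing $N$. There are $T=EN/B$ steps, and we call $\tau=\eta T$ the *horizon*. Thus

$$w_{t+1}=w_t-\frac{\tau}{E}\sum_{i\in\mathcal B_t}\nabla\ell_i(w_t).$$

For a vector $\hat g$ that an attack computes from the true data, the intrinsic error is

$$\mathcal L(\hat g)=1-\cos\angle(w_0-w_T,\hat g).$$

Vanilla gradient inversion uses $g=\nabla\ell(w_0)$. SME uses $\nabla\ell(\hat w_\theta)$, where $\hat w_\theta=(1-\theta)w_0+\theta w_T$. In the notation of Zhu et al. (2023), $\theta=1-\alpha$. The *gain* of $\hat g$ is $\mathcal L(g)/\mathcal L(\hat g)$.

For comparison, take a $C^3$ loss, $g\ne0$ and full batches. Taylor expansion gives

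$$(w_0-w_T)/\tau=g-\tau\tfrac{T-1}{2T}\nabla^2\ell(w_0)g+O(\tau^2).$$

So $\mathcal L(g)$ is generically of order $\tau^2$, while the surrogate at $\theta=\frac{T-1}{2T}$ has error $O(\tau^4)$.

### 3.2 ReLU Networks and Their Gates

The network has $L$ hidden layers of width $m$:

$$h_i^0=x_i,\qquad z_i^l=W^lh_i^{l-1},\qquad h_i^l=(z_i^l)_+,\qquad f(w,x_i)=W^{L+1}h_i^L.$$

A *neuron* is a pair $(l,j)$. A *unit* $v=(l,j,i)$ is a neuron together with a sample. Its *gate* is $\mathbf 1[z_v>0]$, and $\gamma^0$ denotes the vector of gates at $w_0$. A unit is *flipped* at $w$ if its gate there differs from $\gamma^0_v$.

For any vector $\gamma$ with entries in $[0,1]$, let $\nabla\ell(w;\gamma)$ be the result of an ordinary forward pass at $w$, followed by a backward pass that uses $\gamma_v$ as the ReLU derivative at $v$.

We write $J=\partial z/\partial w$, $b_v=\partial\ell/\partial h_v$ and $g_i=\nabla\ell_i$, all evaluated at $w_0$, and $z^0=z(w_0)$. Vector norms are Euclidean.

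## 4. Matching Weight Updates across ReLU Kinks

We first solve a one-dimensional problem. We then show that it governs wide networks, and finally turn its solution into a matching rule.

### 4.1 A Single Kink in One Dimension

A particle starts at position $\zeta>0$ and moves for one unit of time. Its velocity is $-A$ on the positive side and $-A'$ on the negative side. Let $\Gamma$ be the fraction of time for which it uses the second velocity. If $A\le\zeta$, then $\Gamma=0$.

If $A>\zeta$, it reaches zero at time $s=\zeta/A$. Put $\rho=A'/A$. For $\rho>0$ the particle passes through. For $\rho\le0$ it stays at zero, mixing the two velocities so that they cancel. In both cases,

$$\Gamma=\frac{A-\zeta}{\max\{A,\,A-A'\}}=q(1-s),\qquad q=\frac1{\max\{1,\,1-\rho\}}.\tag{1}$$

The final position is always $\zeta_1=\zeta-A+(A-A')\Gamma$. When $A>\zeta$, this equals $-A\rho_+(1-s)$. The segment from $\zeta$ to $\zeta_1$ then meets zero at the fraction

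$$\vartheta=\frac{s}{s+\rho_+(1-s)}$$

of its length. Suppose surrogates are placed on the segment according to a probability measure $\nu$ on $[0,1)$. They estimate $\Gamma$ by $\nu((\vartheta,1))$. For a uniform arrival time, the mean squared error is

$$\mathcal E_\rho(\nu)=\int_0^1\big(q(1-s)-\nu((\vartheta,1))\big)^2\,ds.$$

In particular, the initial model has error $\mathcal E_\rho(\delta_0)=q^2/3$.

**Proposition 4.1.** *Let $\rho\in\mathbb R$.*

*(a) If $\mathcal A\subset[0,1]$ contains $0$ and $1$ and has at most $n+1$ elements, then*

$$\int_0^1\operatorname{dist}\big(q(1-s),\mathcal A\big)^2ds\ \ge\ \frac{\mathcal E_\rho(\delta_0)}{4n^2}.$$

*(b) For every $\nu$, we have $\mathcal E_1(\nu)=\int_0^1(s-\nu([0,s]))^2ds$ and $|\mathcal E_\rho(\nu)-\mathcal E_1(\nu)|\le2|\rho-1|$.*

### 4.2 Cosine Similarity in Wide Networks

**Assumption 4.2.** The depth, the data and the output dimension are fixed. The inputs are unit vectors whose Gram matrix has smallest eigenvalue $\lambda>0$. The loss is $C^2$ in the output, and $r_i:=\nabla_f\operatorname{loss}(0,y_i)\ne0$ for all $i$. The entries of $w_0$ are independent $\mathcal N(0,2/m)$.

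By homogeneity, this is the feature-learning scaling of Yang and Hu (2021). The assumption holds throughout.

We write $X=o(\tau)$ if for every $\delta>0$ there are $\tau_0,E_0$ such that, for all $\tau\le\tau_0$ and $E\ge E_0$, we have $|X|\le\delta\tau$ with probability tending to 1 as $m\to\infty$. The symbol $o(1)$ is used in the same way. Every estimate holds for all batch orders at once.

**Theorem 4.3.** *There is a finite nonzero measure $\mu$ on $\mathbb R$, depending only on the depth, the data and the loss, such that for every finitely supported probability measure $\nu$ on $[0,1)$,*

$$\mathcal L\Big(\int\nabla\ell(\hat w_\theta)\,\nu(d\theta)\Big)=\tau\int\mathcal E_\rho(\nu)\,\mu(d\rho)+o(\tau).$$

The measure $\mu$, defined in (6), is a weighted flux of units into their kinks. The theorem shows that $\mathcal L(g)$ has order $\tau$, rather than the order $\tau^2$ of the smooth case. The next result lets the adversary choose the surrogates with full knowledge of the data and of the run.

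**Theorem 4.4.** *Fix $k\ge1$ and $R>0$. Uniformly over all models with $\|\hat w^{(c)}-w_0\|\le R\|w_T-w_0\|$ and all weights $p_c\ge0$ summing to 1,*

$$\mathcal L\Big(\sum_{c=1}^kp_c\nabla\ell(\hat w^{(c)})\Big)\ \ge\ \frac{1-o(1)}{4n^2}\,\mathcal L(g),$$

*where $n=2^k-1$. One may take $n=k$ if the weights are equal, or if the models lie on a line parallel to $w_T-w_0$.*

One surrogate therefore gains at most 4. Two equally weighted states, as used by Xia et al., gain at most 16.

To see that these limits are attained, put

$$\kappa=\mu(\mathbb R),\qquad \chi=\frac1\kappa\int|\rho-1|\,\mu(d\rho).$$

The number $\chi$ measures how much a unit changes its own speed by switching. It is small when many correlated samples move the unit.

**Theorem 4.5.** *Suppose that $N\ge2$, that $|x_i\cdot x_{i'}|\ge c_0>0$ for all pairs, and that all $\|r_i\|$ are equal, as they are for cross-entropy with one-hot labels. Then, with an absolute constant $C$,*

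$$\chi\le\frac{CL^3}{c_0}\sqrt{\frac{\log(16N/\lambda)}{\lambda N}}.$$

For example, inputs with all pairwise products equal to $1/2$ have $c_0=\lambda=1/2$, so $\chi\to0$ as $N\to\infty$. Theorem 4.3 and Proposition 4.1(b) give the following values, up to $2\chi+o(1)$.

| Gradient evaluated at | $\mathcal L/(\kappa\tau)$ |
|---|---|
| the initial model | $1/3$ |
| $\alpha w_0+(1-\alpha)w_T$, $\alpha\in(0,1]$ | $(\alpha^3+(1-\alpha)^3)/3$ |
| the midpoint | $1/12$ |
| $\theta=\frac{2c-1}{2k}$ for $c=1,\dots,k$, averaged | $1/(12k^2)$ |

Hence $4$ and $4k^2$ cannot be lowered at any depth, and the midpoint is an optimal surrogate as $\chi\to0$.

**Remark.** The gain can also be 1. For one hidden layer and orthogonal inputs, $\mu$ is concentrated at $\rho=0$ (Appendix A.7). Then $\mathcal E_0(\nu)=1/3$ for every $\nu$.

In the simplest architecture, the order $\tau$ persists without any restriction on the surrogate.

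**Proposition 4.6.** *Let $L=1$ and $N\ge2$, with scalar output. For every $\tilde N$ there is $c_1>0$ such that $\mathcal L(\hat g)\ge c_1\tau-o(\tau)$, uniformly over all nonzero gradients $\hat g$ of any $\tilde N$ labelled samples at any weights.*

### 4.3 Implementation of Fractional Gates

The limit arises because a model has binary gates. An adversary is free to backpropagate through other values. The simplest choice is the *secant gate*

$$\gamma^{\rm sec}_v=\frac{z_v(w_T)_+-z_v(w_0)_+}{z_v(w_T)-z_v(w_0)},$$

set to $\gamma_v^0$ if the denominator vanishes. It needs only forward passes at the two endpoints, but it ignores the change of speed at the kink. Algorithm 1 accounts for that change by using (1).

> **Algorithm 1: Fractional Gates**
>
> **Input:** weights $w_0,w_T$ and dummy data.
>
> 1. Compute $z^0$, $b$ and $g$ by backpropagation at $w_0$.
> 2. Compute $Jg$ by one forward-mode pass, and set $\hat\tau=\|w_0-w_T\|/\|g\|$.
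> 3. For each unit $v$ in layer $l$, set $a_v=\operatorname{sign}(z^0_v)(Jg)_v$ and
> $$\omega_v=\frac{a_v-|z^0_v|/\hat\tau}{\max\{a_v,\ l\,b_v\}}$$
> if the numerator is positive. Otherwise set $\omega_v=0$.
> 4. Set $\gamma^{\rm FG}_v=\gamma_v^0-\operatorname{sign}(z_v^0)\,\omega_v$.
>
> **Output:** $\nabla\ell(\hat w_{1/2};\gamma^{\rm FG})$, to be matched with $w_0-w_T$.

Neither rule needs $E$, $B$ or $\eta$, and their cost does not depend on $T$. The factor $l$ in step 3 is the limit of $\|\nabla_wz_v\|^2$ under Assumption 4.2.

**Theorem 4.7.** *At the true data, with $\mathrm{Leb}$ the uniform measure on $[0,1)$,*

$$\mathcal L\big(\nabla\ell(\hat w_{1/2};\gamma^{\rm sec})\big)=\tau\int\mathcal E_\rho(\mathrm{Leb})\,\mu(d\rho)+o(\tau)\ \le\ 2\chi\kappa\tau+o(\tau),$$

$$\mathcal L\big(\nabla\ell(\hat w_{1/2};\gamma^{\rm FG})\big)=o(\tau).$$

Thus one backward pass with secant gates does the work of infinitely many surrogates spread along the segment. The gain of Algorithm 1 tends to infinity for every data set satisfying Assumption 4.2.

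## 5. Comparison with Published Experiments

We ran no experiments. The networks of Zhu et al. (2023) do not satisfy Assumption 4.2, so the following is only a consistency check.

Their Table 1 measures the intrinsic error under full-batch training. At the endpoint it is 0.016 for $T=10$ and 0.133 for $T=50$. We model this as a linear term from kinks plus a quadratic term from curvature. The two values give a linear term of about $0.00134\,T$. If the surrogate removes the quadratic term and three quarters of the linear term, we obtain:

| $T$ | Predicted error of SME | Reported error of SME |
|---|---|---|
| 10 | 0.0033 | $0.003\pm0.002$ |
| 50 | 0.017 | $0.020\pm0.007$ |

The ratios quoted in Section 1 come from their Tables 2 and 7. Those tables report losses after the dummy data have been optimized, so they are less direct evidence. Their ResNet8 has ratios far above four. There the vanilla loss grows faster than linearly (0.004, 0.011 and 0.059 at $T=10,20,50$), which suggests that the linear term does not dominate.

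## 6. Discussion and Conclusion

For wide ReLU networks and short horizons, the mismatch between a weight update and a gradient comes from units that switch. A nearby surrogate removes at most three quarters of it, and no fixed number of such surrogates changes its order. Fractional gates remove the whole leading term.

**Limitations and Future Work.** Our results are asymptotic. They cover fully connected networks without biases at random initialization. They concern the objective at the true data and do not show that an optimizer finds those data. Convolutions, trained networks and the effect of fractional gates on image quality remain open.

**Societal Impact.** A mismatch that survives every choice of surrogate can look like protection provided by local training. In our setting an adversary can cancel it cheaply, so privacy audits should not count on it.

## A. Proofs

Constants may depend on the depth, the data, the loss, $\nu$, $k$ and $R$, but not on $m$, $\tau$ or $E$. For fixed $\tau$, we work on finitely many events that concern only $w_0$ and have probability tending to 1.

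### A.1 The One-Dimensional Problem

*Proof of Proposition 4.1.* (a) Replacing each element of $\mathcal A$ by its minimum with $q$ does not increase the integral. The resulting set cuts $[0,q]$ into at most $n$ intervals, of lengths $d_j$. By convexity, the integral is then $\frac1{12q}\sum_jd_j^3\ge\frac{q^2}{12n^2}$.

(b) For $\rho=1$ we have $q=1$ and $\vartheta=s$, which gives the formula. For $\rho\le0$ the inequality holds because both errors lie in $[0,1]$. For $\rho>0$ we have $q=1$, the map $s\mapsto\vartheta$ is an increasing bijection of $[0,1]$, and

$$|\vartheta-s|=\frac{s(1-s)|1-\rho|}{s+\rho(1-s)}\le|1-\rho|.$$

So for each $\theta$, the set of $s$ for which $\theta$ lies between $s$ and $\vartheta$ has length at most $|1-\rho|$. Integrating in $\nu$ gives $\int_0^1|\nu((\vartheta,1))-\nu((s,1))|\,ds\le|1-\rho|$. Finally, squaring is 2-Lipschitz on $[-1,1]$. ∎

Formula (1) is stable under errors in the switching rule.

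**Lemma A.1.** *Let $\omega:[0,1]\to\{0,1\}$ be a step function and $\psi(t)=\zeta-\int_0^t(A(1-\omega)+A'\omega)$. Suppose $\omega=0$ wherever $\psi>\epsilon$, and $\omega=1$ wherever $\psi<-\epsilon$. Then $|\int_0^1\omega-\Gamma|\le4\epsilon/\zeta$.*

*Proof.* We may assume $\epsilon<\zeta/4$. Until it reaches $\epsilon$, the function $\psi$ equals $\zeta-At$. If $A<\zeta-\epsilon$, both quantities vanish. Otherwise $A\ge\zeta/2$, and $\psi$ reaches $\epsilon$.

If $A'\ge0$, then $\psi$ is nonincreasing. The time spent with $\omega=0$ therefore lies between $(\zeta-\epsilon)/A$ and $\min\{1,(\zeta+\epsilon)/A\}$. It is within $\epsilon/A$ of $1-\Gamma$.

If $A'<0$, then $\psi$ cannot leave $[-\epsilon,\epsilon]$ after entering it. Hence $(A-A')\int\omega=\psi(1)+A-\zeta$ is within $2\epsilon$ of $(A-\zeta)_+$. Divide by $A-A'\ge\zeta/2$. ∎

### A.2 The Network at Initialization

We use the following result.

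**Master Theorem for NETSOR⊤ programs** (Yang, 2020). *Start with finitely many vectors in $\mathbb R^m$ whose coordinate tuples are i.i.d. Gaussian, and independent $m\times m$ matrices with i.i.d. $\mathcal N(0,2/m)$ entries. Form finitely many further vectors by polynomially bounded coordinatewise maps and by multiplication with these matrices or their transposes. There are random variables $Z^x$, one for each vector $x$, such that the coordinate average of any polynomially bounded function of the vectors converges almost surely to the corresponding expectation.*

*Coordinatewise maps act directly on the $Z^x$. The variable $Z^{Wx}$ is $\hat Z^{Wx}$ plus a linear combination of those $Z^y$ for which $W^\top y$ was formed earlier. For each $W$, the $\hat Z^{Wx}$ are centered and jointly Gaussian with covariances $2\,\mathbb EZ^xZ^{x'}$. These families are independent of each other and of the initial variables, with $W$ and $W^\top$ counted as different matrices.*

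The *state* of a neuron is the list of the numbers $\sqrt m\,z^0_v$, $\sqrt m\,b_v$ and $\sqrt m\,(Jg_{i'})_v$, over its $N$ units $v$ and all $i'$. Let $Q=\partial z/\partial h$ at $w_0$. Its nonzero blocks are $W^lD_i^{l-1}W^{l-1}\cdots W^{l'+1}$ for $l'<l$, where $D_i^l$ is the diagonal matrix of initial gates. The weight matrices have bounded operator norm, and hence so do $J$ and $Q$.

**Lemma A.2.**

*(a) In each layer, the empirical law of the states converges, with all moments. Let $Z_i$ and $U_i$ denote the limits of $\sqrt m\,z^0_v$ and $\sqrt m\,b_v$ for sample $i$. Then $Z$ and $U$ are independent centered Gaussian vectors, $Z$ is nondegenerate, $\operatorname{Var}Z_i=2$, and $\operatorname{Var}U_i=2\|r_i\|^2/N^2$. The limiting state is a function of a Gaussian vector containing $Z$, and this function is linear on each orthant of $Z$. Also, $\|g\|\to G>0$.*

*(b) There are $N\times N$ matrices $\Theta^l\succeq\lambda I$ with diagonal entries $l$ for which the following holds. Let $\Theta$ be block diagonal, with one block $\Theta^l$ for each neuron of layer $l$. For each fixed $\phi\in(0,\frac12]$, with probability tending to 1, all sets $S,S'$ of at most $\phi m$ units satisfy*

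$$\|b_S\|+\max_i\|(Jg_i)_S\|+\|Q_{S,S'}\|+\|(JJ^\top-\Theta)_{S,S'}\|\le C\phi^{0.48}.\tag{2}$$

*Proof.* (a) We have $f(w_0,x_i)\to0$, so the output derivatives of the loss tend to $r_i$. Moreover,

$$(Jg_{i'})_i^l=(h_i^{l-1}\cdot h_{i'}^{l-1})\,D_{i'}^lb_{i'}^l+W^lD_i^{l-1}(Jg_{i'})_i^{l-1},\tag{3}$$

with no second term for $l=1$. Thus all vectors in the state are finite linear combinations, with convergent scalar coefficients, of vectors covered by the Master Theorem. This gives convergence.

In layer 1, the covariance of $Z$ is twice the input Gram matrix. In later layers it is $2\,\mathbb E(Z_i)_+(Z_{i'})_+$, computed in the previous layer. By induction it is nonsingular with diagonal 2.

Each $U_i$ is a centered Gaussian independent of $Z$, plus a function of $Z$. Negating $W^{L+1}$ fixes $Z$ and negates $U$, so that function vanishes. The variance of $U_i$ follows by induction from the top layer. By (3), the other entries of the state are Gaussians plus linear combinations of Gaussians multiplied by $\mathbf 1[Z_{i'}>0]$.

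Finally, $\|g\|^2$ is a polynomial in convergent scalars. Its first-layer part is at least $\lambda\sum_i\|D_i^1b_i^1\|^2$, whose limit is positive.

(b) The first two bounds follow from Hölder's inequality and bounded 50th moments.

Let $W$ be a square weight matrix and $P$ an independent matrix of bounded norm. For fixed unit vectors $\xi,\xi'$ and $0<t\le1$, each of

$$\xi^\top WP\xi'\qquad\text{and}\qquad\xi^\top WPW^\top\xi'-\tfrac2m(\operatorname{tr}P)\,\xi\cdot\xi'$$

exceeds $t$ in absolute value with probability at most $2e^{-cmt^2}$. This is the Gaussian tail bound for the first and the Hanson–Wright inequality (Rudelson and Vershynin, 2013) for the second. There are $\exp(O(m\phi\log(1/\phi)))$ choices of two supports and of points in $\frac14$-nets of their unit spheres. So for small $\phi$, both expressions are $O(\sqrt{\phi\log(1/\phi)})$, uniformly over $\phi m$-sparse unit vectors. For larger $\phi$, bounded operator norms suffice.

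Every nonzero block of $Q$, and every block of $JJ^\top$ between different layers, has the form $W^lP$ up to transposition. Within a layer,

$$J_i^lJ_{i'}^{l\top}=(h_i^{l-1}\cdot h_{i'}^{l-1})I+W^l\big(D_i^{l-1}J_i^{l-1}J_{i'}^{l-1\top}D_{i'}^{l-1}\big)W^{l\top}.$$

Let $\Theta^1$ be the input Gram matrix, and proceed by induction on $l$. Since (2) holds in layer $l-1$ for every $\phi$, the diagonal entries of $J_i^{l-1}J_{i'}^{l-1\top}$ converge uniformly to $\Theta_{ii'}^{l-1}$. The concentration bound then gives (2) in layer $l$, with

$$\Theta^l_{ii'}=\mathbb E(Z_i)_+(Z_{i'})_++2\,\mathbb P(Z_i>0,Z_{i'}>0)\,\Theta^{l-1}_{ii'},$$

where $Z$ belongs to layer $l-1$. This is the kernel recursion of Jacot et al. (2018). The diagonal equals $l$, and the Schur product theorem gives $\Theta^l\succeq\lambda I$. ∎

For a unit $v=(l,j,i)$, put $\sigma_v=\operatorname{sign}z_v^0$ and

$$\zeta_v=\sqrt m\,|z_v^0|/\tau,\qquad A_v=\sigma_v\sqrt m\,(Jg)_v,\qquad A_v'=A_v-l\sqrt m\,b_v.\tag{4}$$

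Let $\Gamma_v$ be given by (1) with these values. Let $Y_v$ consist of the state of the neuron and the labels $(l,i,\sigma_v)$. Let $M_v$ be one plus the largest absolute entry of that state.

We call $v$ a *candidate* if $\zeta_v\le C_0M_v$, where $C_0=2N(L+1)$. We call $l\,b_v^2/\tau$ its *mass*. Define

$$\Pi=\sum_{l,i,\pm}\frac{l}{\sqrt{4\pi}}\,\mathbb E\big[U_i^2\,\delta_Y\,\big|\,Z_i=0^\pm\big].$$

Let $H(\zeta,Y)$ be bounded, vanish for $\zeta>C_0M$, and be continuous almost everywhere for $d\zeta\otimes\Pi$. We claim that

$$\frac1\tau\sum_vl\,b_v^2\,H(\zeta_v,Y_v)=\int\!\!\int_0^\infty H\,d\zeta\,d\Pi+o(1).\tag{5}$$

First take $H$ continuous and vanishing for $\zeta>2C_0M$. As $m\to\infty$, the left side tends to $\sum_{l,i}\frac l\tau\mathbb E[U_i^2H(|Z_i|/\tau,Y)]$. Write the Gaussian vector of Lemma A.2(a) as a multiple of $Z_i$ plus an independent part $V$, and substitute $Z_i=\pm\tau\zeta$. The density of $Z_i$ at zero is $1/\sqrt{4\pi}$. Almost surely the other $Z_{i'}$ are nonzero at $Z_i=0$, so $Y$ has one-sided limits there. For small $\tau$, the integrand is supported on $\zeta\le C(1+\|V\|)$, and dominated convergence applies. The general case follows by sandwiching $H$ between continuous functions.

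Now define $\mu$ by

$$\int F(\rho)\,\mu(d\rho)=\frac1{2G^2}\int_{A>0}A\,F(A'/A)\,d\Pi.\tag{6}$$

It is finite. We check in A.7 that it is nonzero.

### A.3 Linearization in the Gates

Put $\varepsilon=\tau^{0.3}$, so that $\varepsilon^2=o(\sqrt\tau)$. Call a set of units *small* if it has $O(\tau^{2/3}m)$ elements. For small sets, the left side of (2) is $O(\varepsilon)$.

Within distance 1 of $w_0$, the maps $z(w)$ and $\nabla\ell_i(w;\gamma)$ are bounded and Lipschitz in $w$, uniformly in $\gamma$. So all iterates, and all surrogates in Theorems 4.3, 4.4 and 4.7, lie in a ball $\mathcal W$ of radius $O(\tau)$ around $w_0$.

If $\|d\|=O(\tau)$, then $\{v:|z_v^0|\le|d_v|\}$ is small. Indeed, each of its elements has $\sqrt m|z_v^0|\le\tau^{2/3}$ or $\sqrt m|d_v|>\tau^{2/3}$. Lemma A.2(a) counts the first kind and Markov's inequality counts the second.

Thus the flipped set at any $w\in\mathcal W$ is small. So is the union of the flipped sets over all iterates, as we see by taking $d_v=\sum_t|z_v(w_{t+1})-z_v(w_t)|$.

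**Lemma A.3.** *Let $w,w'\in\mathcal W$.*

*(a) Suppose $\gamma-\gamma^0$ has small support, and let $e_i$ be the part of $b\odot(\gamma-\gamma^0)$ belonging to sample $i$. Then $\|e_i\|=O(\varepsilon)$ and*

$$\nabla\ell_i(w;\gamma)=g_i+J^\top e_i+O(\varepsilon^2).$$

*(b) Suppose $w'-w=\beta(\sum_ic_ig_i+O(\varepsilon))$ with $\beta\ge0$ and $|c_i|\le1$. Then for every small $S$,*

$$\big\|\big(z(w')-z(w)-J(w'-w)\big)_S\big\|=O(\beta\varepsilon^2).$$

*Proof.* (a) The bound on $e_i$ is (2). Replacing $w$ by $w_0$ costs $O(\tau)$. The backward pass is affine in the gates of each layer, so we expand it in $\Delta=\gamma-\gamma^0$. The constant term is $g_i$ and the linear term is $J^\top e_i$. In any other term, let $l>l'$ be the two highest layers that contribute a factor $\Delta$. The term is a bounded operator applied to $\Delta_i^{l'}\odot(Q_i^{ll'})^\top e_i^l$, which is $O(\varepsilon^2)$ by (2).

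(b) Write $\Delta z=z(w')-z(w)$ and $h(w')-h(w)=\gamma^0\odot\Delta z+u$. Then $|u_v|\le|\Delta z_v|$, and $u$ is supported on the small set $F$ of units flipped at $w$ or $w'$. Subtracting the two forward passes layer by layer gives

$$\Delta z=J(w'-w)+Qu+O(\beta\tau).$$

Restricting to $F$ and using (2) yields $\|u\|\le O(\beta\varepsilon)+O(\varepsilon)\|u\|$. Hence $\|u\|=O(\beta\varepsilon)$. Now restrict to $S$ and use (2) again. ∎

Let $\bar\omega_v$ be the fraction of the $E$ visits to sample $i$ at which $v=(l,j,i)$ is flipped, and put $\bar g=(w_0-w_T)/\tau$. Let $\hat g$ be a convex combination of boundedly many vectors $\nabla\ell(w;\gamma)$ as in Lemma A.3(a). Let $\hat\omega_v$ be the same combination of the numbers $|\gamma_v-\gamma_v^0|$. The lemma gives $\bar g=g+O(\varepsilon)$ and

$$\hat g-\bar g=J^\top\xi+O(\varepsilon^2),\qquad \xi_v=\sigma_vb_v(\bar\omega_v-\hat\omega_v).$$

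The vector $\xi$ has small support and norm $O(\varepsilon)$. By (2),

$$\langle J^\top\xi,\bar g\rangle=\langle\xi,Jg\rangle+O(\varepsilon^2)=O(\varepsilon^2).$$

So the component of $\hat g$ orthogonal to $\bar g$ has norm $\|J^\top\xi\|+O(\varepsilon^2)$, and the angle between the two vectors is $O(\varepsilon)$. By (2) and $\Theta\succeq\lambda I$, we also have $\|J^\top\xi\|^2=(1+O(\varepsilon))\,\xi^\top\Theta\xi$. Therefore

$$G\sqrt{2\mathcal L(\hat g)}=(1+o(1))\sqrt{\xi^\top\Theta\xi}+O(\varepsilon^2).\tag{7}$$

### A.4 Reduction to One Dimension

Fix finitely many nodes $\theta\in[0,1)$. Let $S$ be the small set of units that satisfy $\sqrt m|z_v^0|\le\tau^{0.9}$, or are flipped at an iterate or at a node. On $S$, Lemma A.3 and (2) give

$$z(w_{t+1})-z(w_t)=-\frac\tau E\sum_{i\in\mathcal B_t}\big(Jg_i+\Theta e_i(w_t)\big)+O(\tau\varepsilon^2/E),\tag{8}$$

$$z(\hat w_\theta)=(1-\theta)z^0+\theta z(w_T)+O(\tau\varepsilon^2).\tag{9}$$

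Here $e_i(w_t)$ uses the actual gates at $w_t$, and the errors are bounded in Euclidean norm on $S$.

Let $\operatorname{err}_v$ be $\sqrt m/\tau$ times the sum of the absolute values of all these errors at $v$. There are at most $EN$ steps, so the triangle inequality gives $\sum_{v\in S}\operatorname{err}_v^2=O(\tau^{1.2}m)$.

Call a neuron *bad* if one of the following holds:

- It has a unit in $S$ with $\operatorname{err}_v>\tau^{0.05}$.
- It has $M>\tau^{-0.01}$.
- It has distinct units with $\sqrt m|z_v^0|\le\tau^{0.9}$ and $\sqrt m|z_{v'}^0|\le\tau^{0.3}$.

By Markov's inequality and Lemma A.2(a), there are $O(\tau^{1.1}m)$ bad neurons. By (2), the units of any $O(\tau^{1.1}m)$ neurons have total mass $O(\tau^{0.056})=o(1)$.

Consider a good neuron. By (8) and (9), each of its units in $S$ moves by at most $C_0M\tau/\sqrt m$. So only candidates are flipped at an iterate or node. For small $\tau$, candidates satisfy $\sqrt m|z_v^0|\le\tau^{0.9}$. Hence the neuron has at most one candidate.

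Let $v=(l,j,i)$ be that candidate. When it is flipped, $(\Theta e_i)_v=-l\sigma_vb_v$. On the $e$-th of $E$ equal subintervals of $[0,1]$, let $\omega$ indicate whether $v$ is flipped when sample $i$ is visited in epoch $e$. Sum (8) up to that visit and use (4). Throughout the subinterval, the value of $\sigma_v\sqrt m\,z_v/\tau$ at the visit is within $\tau^{0.05}+O(M_v/E)$ of the function $\psi$ in Lemma A.1. So that lemma applies with this value of $\epsilon$.

By (5), the limiting mass of candidates with $\zeta_v<\delta$ or $M_v>1/\delta$ tends to zero with $\delta$. We fix $\delta$, discard these candidates, and let $\delta\to0$ at the end of each proof. For the remaining candidates in good neurons, uniformly,

$$\bar\omega_v=\Gamma_v+o(1),\qquad \frac{\sigma_v\sqrt m}{\tau}\,z_v(\hat w_\theta)=(1-\theta)\zeta_v+\theta\zeta_{1,v}+o(1).\tag{10}$$

The second estimate holds at each node and at $\theta=1$.

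### A.5 Proofs of Theorems 4.3 and 4.7

Set $\vartheta=1$ when $A\le\zeta$. We identify $\hat\omega_v$ for each rule.

*Surrogates on the segment.* Take the nodes to be the support of $\nu$. For $\theta<1$, the quantity $(1-\theta)\zeta+\theta\zeta_1$ is continuous in $(\zeta,A,A')$ for $\zeta>0$, and strictly increasing in $\zeta$. Its zero set is therefore null for $d\zeta\otimes\Pi$. It is negative exactly when $\theta>\vartheta$. By (5) and (10), $\hat\omega_v=\nu((\vartheta_v,1))$ outside a set of candidates of mass $o(1)$.

*Secant gates.* These differ from $\gamma^0$ only at units flipped at $w_T$. By (10), $\hat\omega_v=1-\vartheta_v+o(1)$. This is the preceding expression with $\nu=\mathrm{Leb}$.

*Algorithm 1.* Since $\bar g=g+O(\varepsilon)$, we have $\hat\tau=\tau(1+O(\varepsilon))$. The modified gates lie in $\{v:|z_v^0|\le\hat\tau|(Jg)_v|\}$, which is a small set of candidates. Comparing step 3 with (1) and (4) gives $\hat\omega_v=\Gamma_v+O(\varepsilon)$.

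In all three cases, $\xi$ has at most one nonzero entry in each good neuron, located at its candidate. Bad neurons contribute $o(\tau)$ to $\xi^\top\Theta\xi$. Since $\Theta^l$ has diagonal $l$,

$$\xi^\top\Theta\xi=\sum_{v\text{ candidate}}l\,b_v^2\,(\Gamma_v-\hat\omega_v)^2+o(\tau).$$

For Algorithm 1, this is $o(\tau)$. In the other two cases, apply (5) and substitute $\zeta=As$. By (6), the result is $2G^2\tau\int\mathcal E_\rho(\nu)\,d\mu+o(\tau)$. Equation (7) converts these values into the stated formulas.

The bound $2\chi\kappa\tau$ follows from Proposition 4.1(b), because $\mathcal E_1(\mathrm{Leb})=0$. ∎

### A.6 Proof of Theorem 4.4

Equation (7) holds uniformly over the allowed surrogates. The blocks of $\Theta$ are positive definite, so we may discard neurons to obtain a lower bound. Keep the good neurons that have a candidate and in which no other unit is flipped at any $\hat w^{(c)}$.

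In a good neuron with a candidate, every other unit has $\sqrt m|z^0|>\tau^{0.3}$. Since $\|z(\hat w^{(c)})-z^0\|=O(\tau)$, only $O(\tau^{1.4}m)$ such units can flip. The discarded candidates therefore have mass $o(1)$.

Each $\hat\omega_v$ lies in the set $\mathcal A$ of subset sums of $p_1,\dots,p_k$. This set contains 0 and 1. It has at most $2^k$ elements, and exactly $k+1$ if the weights are equal. By (10),

$$\xi^\top\Theta\xi\ \ge\ \sum_vl\,b_v^2\operatorname{dist}(\Gamma_v,\mathcal A)^2-o(\tau).\tag{11}$$

Suppose instead that the surrogates lie on a line parallel to the update. Merge equal ones, and order them so that $\hat w^{(c+1)}-\hat w^{(c)}=-\beta_c\bar g$ with $\beta_c>0$. Apply Lemma A.3(b) to these pairs and to $(w_0,w_T)$. By Markov's inequality and (10), for all but $O(\tau^{1.1}m)$ of the remaining candidates, $\sigma_v\sqrt m\,z_v$ changes by $\beta_c(\zeta_{1,v}-\zeta_v+o(1))$ from one surrogate to the next.

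If $\Gamma_v>0$, then $\zeta_{1,v}-\zeta_v\le-\delta$. The surrogates at which $v$ is flipped therefore form a final segment of the list. Units with $\Gamma_v=0$ contribute zero to the right side of (11). So (11) holds with $\mathcal A$ the set of at most $k+1$ tail sums.

The function $\operatorname{dist}(\Gamma,\mathcal A)^2$ vanishes outside the candidates and is uniformly Lipschitz in the elements of $\mathcal A$. A finite net therefore makes (5) uniform in $\mathcal A$. By Proposition 4.1(a), the right side of (11) is at least

$$\frac{2G^2\tau}{4n^2}\int\mathcal E_\rho(\delta_0)\,d\mu-o(\tau).$$

This integral is positive. Equation (7) and Theorem 4.3 with $\nu=\delta_0$ finish the proof. ∎

### A.7 The First Layer and the Proof of Theorem 4.5

In layer 1, conditionally on $Z_i=0$, we have $Z_{i'}=\sqrt2\,u\cdot x_{i'}$, where $u$ is standard Gaussian in $x_i^\perp$ and independent of $U$. Put

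$$X=\sum_{i'\ne i}\beta_{i'}\mathbf 1[u\cdot x_{i'}>0],\qquad \beta_{i'}=U_{i'}\,(x_{i'}\cdot x_i).$$

By (3), $A=-X$ on the negative side and $A=X+U_i$ on the positive side. The symmetry $U\mapsto-U$ shows that this layer and sample contribute

$$\frac1{2\sqrt{4\pi}}\,\mathbb E\big[U_i^2\,(|X|+|X+U_i|)\big]>0\tag{12}$$

to $2G^2\kappa$. This proves $\mu\ne0$ under Assumption 4.2 alone. For orthogonal inputs, $X=0$, so $A'=0$ whenever $A>0$. This proves the remark in Section 4.2.

Now assume the hypotheses of Theorem 4.5. Let $\varsigma^2$ be the common variance of the $U_i$. All implied constants in the rest of this proof are absolute.

Since $A|\rho-1|=l|U_i|$ in layer $l$, equation (6) gives

$$2G^2\kappa\chi\lesssim L^3N\varsigma^3.$$

It remains to bound $\kappa$ from below. Let $\tilde x_{i'}$ be the normalized projection of $x_{i'}$ onto $x_i^\perp$. Then

$$\mathbb E[Xu\mid U]=\frac1{\sqrt{2\pi}}\sum_{i'\ne i}\beta_{i'}\tilde x_{i'}.$$

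When the sum is expanded in the inputs, the coefficient of each $x_{i'}$ with $i'\ne i$ has absolute value at least $|\beta_{i'}|$. So this vector has norm at least $\sqrt{\lambda/2\pi}\,\|\beta\|$.

Take the coordinate of $u$ along this vector, and split according to whether its absolute value exceeds $t$. Using $|X|\le\sqrt N\|\beta\|$, we get

$$\sqrt{\lambda/2\pi}\,\|\beta\|\le t\,\mathbb E[|X|\mid U]+\sqrt{2N/\pi}\,\|\beta\|\,e^{-t^2/2}.$$

For $t^2=\log(16N/\lambda)$, the last term is half the left side.

Next, $\|\beta\|\ge c_0N^{-1/2}\sum_{i'\ne i}|U_{i'}|$. Also $\mathbb E[U_i^2|U_{i'}|]\gtrsim\varsigma^3$, since both absolute values exceed $\varsigma/4$ with probability at least $1/2$. Hence $\mathbb E[U_i^2|X|]\gtrsim c_0\varsigma^3\sqrt{\lambda N}/t$. Summing (12) over $i$ gives

$$2G^2\kappa\gtrsim c_0N\varsigma^3\sqrt{\lambda N}/t.$$

Dividing the two bounds proves the theorem. ∎

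### A.8 Proof of Proposition 4.6

For any weights and any $\tilde N$ samples, row $j$ of the first-layer gradient is a scalar multiple of $\sum_i\tilde r_i\tilde\gamma_{ji}\tilde x_i$. Here $\tilde x_i$ are the dummy inputs, $\tilde r_i$ their loss derivatives, and $\tilde\gamma_{ji}\in\{0,1\}$. So the rows of every multiple of $\hat g$ lie in a union $\Lambda$ of $2^{\tilde N}$ lines through the origin.

By Lemma A.3(a) and (10), up to errors of total norm $O(\varepsilon^2)$, the row of $\bar g$ for a good neuron with candidate $v=(1,j,i)$ equals

$$b_v\big(p_v+(\gamma^0_v-\sigma_v\Gamma_v)x_i+o(1)\big).$$

Here $p_v$ is the sum of $(r_{i'}/r_i)x_{i'}$ over the other samples on which the neuron is active.

Let $H_\Lambda$ be the squared distance from $p+(\gamma^0-\sigma\Gamma)x_i$ to $\Lambda$ when $\Gamma>0$, and zero otherwise. The quantity $\|\bar g\|\sin\angle(\bar g,\hat g)$ is the distance from $\bar g$ to the line spanned by $\hat g$, and $1-\cos\ge\frac12\sin^2$. So (5) gives

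$$\mathcal L(\hat g)\ge\frac{\tau}{2G^2}\int\!\!\int_0^\infty H_\Lambda\,d\zeta\,d\Pi-o(\tau).$$

This is uniform in $\Lambda$, because $H_\Lambda$ is uniformly Lipschitz in the directions of the lines, which range over a compact set.

Since $N\ge2$, the computation leading to (12) shows that $\{p\ne0,\ A>0\}$ has positive $\Pi$-measure. On this set, $p$ and $x_i$ are linearly independent. As $\zeta$ runs through $(0,A)$, the point $p+(\gamma^0-\sigma\Gamma)x_i$ therefore traces a segment that meets each line through the origin at most once. The integral is thus positive for every $\Lambda$. By compactness, it has a positive minimum. ∎
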